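# QUADRATIC REGULARIZATION WITH CUBIC DESCENT AND WITHOUT HESSIAN MATRICES: COMPLEXITY IN TERMS OF THE TRACE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a function of $n$ variables with Lipschitz continuous Hessian, the quadratic regularization method of Birgin and Martínez needs $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ iterations to reach an approximate second-order stationary point or a target value. Each iteration evaluates and decomposes a Hessian matrix. We obtain the same orders for function and gradient evaluations using only Hessian-vector products and, in exact arithmetic, logarithmically many factorizations in the whole run. The leading term in the number of products is $d^{1/3}$ times the iteration bound, where $d\in[1,n]$ is the ratio between the Lipschitz constants of the Hessian in the trace norm and in the spectral norm. The best earlier bound of this kind has $n$ in place of $d$. For first-order points the method is deterministic, the bound contains neither $n$ nor logarithms, and gradients can replace the products if a Lipschitz constant is known. For second-order points the method is randomized and the number of products has one extra logarithmic factor.

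**Key words.** Unconstrained minimization, quadratic regularization, cubic descent, secant updates, trace norm, complexity.

**AMS subject classifications.** 90C30, 90C53, 65K05, 90C60, 68Q25.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be a function, not necessarily convex, whose Hessian is Lipschitz continuous with constant $L$. This work deals with the cost of computing a point $x$ such that

$$\|\nabla f(x)\|\le\varepsilon_g\quad\text{and}\quad\lambda_1(\nabla^2f(x))\ge-\varepsilon_{\rm H},\tag{1}$$

where $\lambda_1$ is the smallest eigenvalue. The choice $\varepsilon_{\rm H}=\infty$ corresponds to first-order stationarity.

If $\Delta$ bounds the possible decrease of $f$, the cubic regularization method of Nesterov and Polyak [24] solves this problem with

$$O\left(\Delta L^{1/2}\varepsilon_g^{-3/2}+\Delta L^2\varepsilon_{\rm H}^{-3}\right)\tag{2}$$

evaluations of $f$ and its first two derivatives. Both terms are optimal [2, 7]. Adaptive regularization and trust-region methods with the same exponents were given in [8, 10], and Fang, Marumo, and Takeda [13] attain (2), up to additive logarithms, without knowing $L$.

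Birgin and Martínez [4, Theorem 5.1] proved that these exponents do not require cubic subproblems. Their steps solve quadratically regularized Newton systems and are accepted by a cubic descent test. Each iteration, however, needs a new Hessian, its smallest eigenvalue, and possibly several linear systems. Later methods make the iteration cheaper [5, 14, 31], but they still perform a new factorization or a new Krylov process each time. If one Hessian is counted as $n$ Hessian-vector products, the method of [4] uses $O(n\varepsilon_g^{-3/2})$ products to find a first-order point.

Much effort has gone into reducing this count, or the corresponding number of gradients. Let $T$ stand, for the moment, for the first term of (2).

- If the gradient is also Lipschitz continuous, $O(\varepsilon_g^{-7/4})$ gradients suffice in any dimension [6, 19], and this is sharp [30]. If the Hessians are bounded in trace norm, the exponent improves to $5/3$, up to logarithms [20].
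- Lazy Hessians give $O(n+n^{1/2}T)$ [11], and the quasi-Newton method of [16] gives $O(n^{1/4}\varepsilon_g^{-13/8})$.
- Adil, Bullins, Sidford, and Zhang [1] obtained $O(n+n^{1/3}T)$, as well as $O(T^{3/2})$ when one Hessian is available, both up to logarithms. The logarithms were removed by Chen, Liu, Luo, and Zhang [9]. Wu et al. [29] give matching lower bounds.

In all these results the exponent $3/2$ comes with a power of $n$. This suggests a question: can the Hessians and their decompositions be removed from the theorem of [4] while keeping its exponents, with no power of the dimension in the constant?

We show that they can, if the variation of the Hessian is measured in the trace norm. Let $\Gamma_1$ be a Lipschitz constant of $\nabla^2f$ in that norm and let $d=\Gamma_1/L$. This imposes no further hypothesis, since one can always take $1\le d\le n$. Our method evaluates $f$ and $\nabla f$ as often as in (2), up to an additive logarithm, provided that its initial estimate of $L$ is not larger than $L$. For first-order points, the leading term in its number of Hessian-vector products is

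$$O\left(d^{1/3}\Delta L^{1/2}\varepsilon_g^{-3/2}\right).$$

For second-order points, it is $d^{1/3}$ times (2) times a logarithm, and the curvature condition in (1) holds with a prescribed probability. Only logarithmically many matrices are factorized. The method does not need to know $L$, $d$, or $\Delta$. These statements form Theorem 5.1.

For first-order points and known $L$, gradients can replace the products. The resulting algorithm recovers both $O(n+n^{1/3}T)$ and $O(T^{3/2})$, and improves the first when $d\ll n$. For example, $d=1$ for the class of averages of smooth losses of linear models with bounded data. On that class we obtain $O(\varepsilon_g^{-3/2})$ gradients, independently of the dimension and of the sample size. From the lower bound in [29] we deduce that the factor $d^{1/3}$ is optimal for $\log T\lesssim d\lesssim T^{3/2}$, and that the Frobenius norm cannot replace the trace norm.

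Several ingredients come from earlier work. The matrix that replaces the Hessian is corrected by a two-vector form of Powell's symmetric Broyden update [25, 27] and acts as a secant preconditioner [21]. Steps come from an undamped inertial iteration with averaging, as in [22] (see also [19]), with an energy and a curvature monitor in the style of [6, 17]. The relative error test is that of proximal extragradient methods [23], and correcting the matrix when such a test fails is an idea used in [15].

The main new point is an amortization. By the pinching inequality, each correction reduces the trace norm of the error by at least the error that was observed. Hence a subproblem that costs $N$ products reduces that norm by a multiple of $N^3$. Trace potentials also appear in local quasi-Newton theory [26], but there the approximation is kept above the Hessian, at a cost proportional to $n$. No such ordering is needed here.

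Section 2 presents the outer iteration as a model algorithm, and section 3 gives the procedures that implement it. Section 4 shows that these procedures are well defined. The main theorem is proved in section 5. Section 6 treats gradient differences and sharpness, and section 7 contains final remarks.

**Notation.** We write $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$. Euclidean and spectral norms are both written $\|\cdot\|$. For a symmetric matrix $A$ and $p\in[1,\infty]$, $\|A\|_{(p)}$ is the $\ell_p$ norm of its vector of eigenvalues. Thus $p=1,2,\infty$ give the trace, Frobenius, and spectral norms. A *product* is one evaluation of $H(x)v$. The letter $C$ denotes positive absolute constants, which may change from line to line. Arithmetic, including square roots, is exact.

## 2. Model algorithm.

Given a vector $g$, a symmetric matrix $H$, and numbers $\mu,r>0$, let $q(s)=g^Ts+\frac12s^THs$. We call $s$ a *descent step* if

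$$\|s\|\le r\quad\text{and}\quad q(s)\le-\tfrac12\mu r^2,\tag{3}$$

and a *near-stationary step* if

$$\|s\|\le r,\qquad\|g+Hs\|\le6\mu r,\qquad s^THs\ge-\mu\|s\|^2.\tag{4}$$

The model algorithm asks for a step of either kind and leaves its computation open.

**ALGORITHM 2.1.** *The data are $x^0\in\mathbb R^n$, $M_0>0$, $\varepsilon_g>0$, $\varepsilon_{\rm H}\in(0,\infty]$, and a target $f_{\min}\in[-\infty,f(x^0))$. Set $k\leftarrow0$.*

**Step 1.** *Define*

$$\mu_k=\min\left\{\sqrt{M_k\varepsilon_g},\ \varepsilon_{\rm H}/2\right\},\qquad r_k=\mu_k/(8M_k).\tag{5}$$

*Obtain a descent step or a near-stationary step $s$ for $(g(x^k),H(x^k),\mu_k,r_k)$, and put $y^k=x^k+s$. In the first case, set $z^k=y^k$ and go to Step 4.*

**Step 2.** *If $\|g(y^k)\|>\varepsilon_g$, go to Step 5. Otherwise, if $\varepsilon_{\rm H}=\infty$, stop and return $y^k$.*

**Step 3.** *Search for a unit vector $u$ with $u^TH(y^k)u\le-\mu_k$. If the search gives up, stop and return $y^k$. Otherwise, orient $u$ so that $g(y^k)^Tu\le0$ and set $z^k=y^k+5r_ku$.*

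**Step 4.** *If the condition*

$$f(z^k)\le f(x^k)-M_kr_k^3\tag{6}$$

*fails, go to Step 5. Otherwise, set $x^{k+1}=z^k$ and $M_{k+1}=M_k$. If $f(x^{k+1})\le f_{\min}$, stop and return $x^{k+1}$. If not, set $k\leftarrow k+1$ and go to Step 1.*

**Step 5.** *Set $x^{k+1}=x^k$, $M_{k+1}=4M_k$, $k\leftarrow k+1$, and go to Step 1.*

Since $\|z^k-x^k\|\le6r_k$, accepted steps satisfy the cubic descent condition of [4] with coefficient $M_0/216$.

**ASSUMPTION A1.** *The function $f$ is twice continuously differentiable, there is $L\ge M_0$ such that $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$, and $\Delta:=f(x^0)-\max\{f_{\min},\inf f\}$ is finite.*

The inequality $L\ge M_0$ can always be arranged by enlarging $L$. In contrast with [4], the Hessians are not assumed to be bounded. Assumption A1 yields the usual Taylor estimates

$$f(x+s)\le f(x)+g(x)^Ts+\tfrac12s^TH(x)s+\tfrac L6\|s\|^3,\qquad\|g(x+s)-g(x)-H(x)s\|\le\tfrac L2\|s\|^2.\tag{7}$$

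From now on,

$$\bar\mu=\min\left\{\sqrt{L\varepsilon_g},\ \varepsilon_{\rm H}/2\right\},\qquad T=\frac{\Delta L^{1/2}}{\varepsilon_g^{3/2}}+\frac{\Delta L^2}{\varepsilon_{\rm H}^3}+\frac L{M_0}.\tag{8}$$

Note that $T\ge1$ and $\Delta L^2/\bar\mu^3\le8T$.

**LEMMA 2.1.** *Under Assumption A1, an iteration with $M_k\ge L$ does not reach Step 5.*

*Proof.* We drop the index $k$ and use $\mu=8Mr$. For a descent step, (3) and (7) give $f(z)-f(x)\le(-4+\frac16)Mr^3$, so (6) holds.

For a near-stationary step, (4), (5), and (7) give

$$\|g(y)\|\le\left(48+\tfrac12\right)Mr^2\le64Mr^2=\mu^2/M\le\varepsilon_g.$$

Moreover, $q(s)=(g+Hs)^Ts-\frac12s^THs\le52Mr^3$, so $f(y)\le f(x)+53Mr^3$. If the algorithm does not stop at Step 2 or 3, then

$$f(z)\le f(y)-100Mr^3+\tfrac{125}6Mr^3\le f(y)-79Mr^3,$$

and (6) holds again. ∎

Besides the number of iterations, we shall need to bound two weighted sums.

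**THEOREM 2.1.** *Under Assumption A1, Algorithm 2.1 stops after at most*

$$C\left(\frac{\Delta L^{1/2}}{\varepsilon_g^{3/2}}+\frac{\Delta L^2}{\varepsilon_{\rm H}^3}\right)+\log_4\frac L{M_0}+2\tag{9}$$

*iterations. Summing over all of them,*

$$\sum_kr_k\le CT\bar\mu/L\qquad\text{and}\qquad\sum_k\mu_k^{-1/2}\le CT\bar\mu^{-1/2}.\tag{10}$$

*Proof.* By Lemma 2.1, $M_0\le M_k<4L$. Hence

$$(M_0/L)^{1/2}\bar\mu\le\mu_k\le2\bar\mu.\tag{11}$$

Call an iteration *regular* if it satisfies (6) and does not stop the algorithm. The numbers $M_kr_k^3$ of the regular iterations add up to at most $\Delta$. By (5), the ratios

$$\frac1{M_kr_k^3}=\frac{512M_k^2}{\mu_k^3},\qquad\frac{r_k}{M_kr_k^3}=\frac{64M_k}{\mu_k^2},\qquad\frac{\mu_k^{-1/2}}{M_kr_k^3}=\frac{512M_k^2}{\mu_k^{7/2}}$$

are nondecreasing functions of $M_k$. Evaluating them at $4L$ bounds them by $CL^2\bar\mu^{-3}$, $CL\bar\mu^{-2}$, and $CL^2\bar\mu^{-7/2}$, respectively. Multiplying by $M_kr_k^3$ and summing gives the first term of (9), and also gives (10) for the regular iterations.

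For each value $4^iM_0<4L$ of $M_k$ there is at most one other iteration. Their number is therefore at most $\log_4(L/M_0)+2$. By (11), their contributions to the sums in (10) are at most

$$\sum_{i\ge0}\frac{\bar\mu}{4^{i+1}M_0}\le\frac L{M_0}\,\frac{\bar\mu}L\qquad\text{and}\qquad\left(\log_4\frac L{M_0}+2\right)\left(\frac L{M_0}\right)^{1/4}\bar\mu^{-1/2}\le C\frac L{M_0}\bar\mu^{-1/2}.$$

Since $L/M_0\le T$, the proof is complete. ∎

## 3. Implementable algorithm.

We now implement Steps 1 and 3 of Algorithm 2.1 with products. The two procedures share a symmetric matrix $B$. It starts at an arbitrary $B_0$, for instance $B_0=0$, and is passed from each call to the next.

Let $H$ be the matrix of the current call, let $E=H-B$, and let $\kappa>0$ be the current regularization parameter. Suppose that we meet a vector $\delta$ with

$$\|E\delta\|>\tfrac\kappa2\|\delta\|.\tag{12}$$

To *correct $B$ along $\delta$* means to replace it by

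$$B^+=B+PE+EP-PEP,\tag{13}$$

where $P$ is the orthogonal projector onto $\operatorname{span}\{\delta,E\delta\}$. Once $E\delta$ is known, this requires one more product.

In the first procedure, $\sigma(u,R)$ denotes $\pm(r/R)u$, with the sign chosen so that $g^T\sigma(u,R)\le0$. Every output of this form is reported as a descent step.

**ALGORITHM 3.1.** *The data are $g,H,\mu,r$, and the current $B$. Set $N\leftarrow1$.*

**Step 1.** *Set $\kappa=18\mu N^2$, $t\leftarrow0$, $i\leftarrow0$, and $s_0=v_0=0$.*

**Step 2.** *If $B+\kappa I$ is nonsingular, solve*

$$(B+\kappa I)\delta=-[g+H(s_t+v_t)].\tag{14}$$

*Otherwise, let $\delta\ne0$ be a null vector of $B+\kappa I$.*

**Step 3.** *If (12) does not hold, go to Step 4. Otherwise, correct $B$ along $\delta$ and set $i\leftarrow i+1$. If $i<N$, go to Step 2. If $i=N$, set $N\leftarrow2N$ and go to Step 1.*

**Step 4.** *If $B+\kappa I$ is singular, return $\sigma(\delta,\|\delta\|)$. Otherwise, define*

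$$s_{t+1}=s_t+v_t+\delta,\qquad v_{t+1}=v_t-(g+Hs_{t+1})/\kappa,\tag{15}$$

*and set $t\leftarrow t+1$.*

**Step 5.** *Let $w_t=s_t-s_{t-1}$.*

**Step 5.1.** *If $w_t^THw_t<-\mu\|w_t\|^2$, return $\sigma(w_t,\|w_t\|)$.*

**Step 5.2.** *If $3N\|v_t\|>r$, return $\sigma(s_t,3N\|v_t\|)$.*

**Step 5.3.** *If $t<N$, go to Step 2.*

**Step 6.** *Let $\bar s=(s_1+\dots+s_N)/N$. If $\bar s^TH\bar s<-\mu\|\bar s\|^2$, return $\sigma(\bar s,\|\bar s\|)$. Otherwise, return $\bar s$ as a near-stationary step.*

One may think of $s_t$ and $v_t$ as the position and velocity of a particle in the potential $q$. If the particle becomes fast, the potential has decreased. If it stays slow, the average force on it is small, and this average is $-\nabla q(\bar s)$. A correction of $B$ does not interrupt the motion. The process is restarted only after $N$ corrections.

The second procedure searches for negative curvature. Randomization is needed here, since a deterministic method may require a number of products proportional to $n$ to leave a saddle point [12, section 9.2]. Fix a failure probability $\beta\in(0,1)$. Let $b_1,b_2,\dots$ be independent and uniformly distributed on the unit sphere. They are used in this order throughout the whole run. Define

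$$\theta_j=\frac\beta{2j^2\sqrt n},\qquad\ell_j=\left\lceil\log_2(20j/\theta_j)\right\rceil,\tag{16}$$

and let $\psi_m$ be the Chebyshev polynomial of the first kind of degree $m$.

**ALGORITHM 3.2.** *The data are $H,\mu$, and the current $B$. Set $N\leftarrow1$.*

**Step 1.** *Set $\kappa=18\mu N^2$ and $i\leftarrow0$.*

**Step 2.** *Draw the next vector $b_j$ and compute $\delta=(H-B)^{\ell_j}b_j$.*

**Step 3.** *If (12) does not hold, go to Step 4. Otherwise, correct $B$ along $\delta$ and set $i\leftarrow i+1$. If $i<N$, go to Step 2. If $i=N$, set $N\leftarrow2N$ and go to Step 1.*

**Step 4.** *If $B+2\kappa I$ is not positive definite, choose $u\ne0$ with $u^T(B+2\kappa I)u\le0$ and go to Step 6.*

**Step 5.** *Let $X$ be a square matrix with $X^T(B+4\kappa I)X=I$, and let $A$ denote the operator $X^T(H+\mu I)X$. Draw the next vector $b_j$ and compute $u=X\psi_m(I-2A)b_j$, with $m=5N\ell_j$, by the three-term recurrence.*

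**Step 6.** *If $u\ne0$ and $u^THu\le-\mu\|u\|^2$, return $u/\|u\|$. Otherwise, give up.*

**ALGORITHM 3.3.** *Set $B\leftarrow B_0$ and run Algorithm 2.1. Use Algorithm 3.1 at Step 1, and use Algorithm 3.2, with $H=H(y^k)$ and $\mu=\mu_k$, at Step 3.*

If $\varepsilon_{\rm H}=\infty$, Algorithm 3.2 is never called and Algorithm 3.3 is deterministic.

## 4. Well-definiteness results.

We first measure the effect of a correction. The argument is the classical pinching inequality [3].

**LEMMA 4.1.** *Suppose that (12) holds and that $B^+$ is given by (13). Then, for every $p\in[1,\infty)$,*

$$\|H-B^+\|_{(p)}^p\le\|H-B\|_{(p)}^p-(\kappa/2)^p.$$

*Proof.* We have $E^+:=H-B^+=(I-P)E(I-P)$. The matrix $J=2P-I$ is orthogonal, and

$$PEP+E^+=\tfrac12(E+JEJ).$$

The right-hand side has $(p)$-norm at most $\|E\|_{(p)}$. The two matrices on the left act on orthogonal subspaces. Therefore,

$$\|PEP\|_{(p)}^p+\|E^+\|_{(p)}^p\le\|E\|_{(p)}^p.$$

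Both $\delta$ and $E\delta$ lie in the range of $P$, so $PEP\delta=E\delta$. By (12), $\|PEP\|_{(p)}\ge\|PEP\|>\kappa/2$. ∎

The next lemma shows that an expensive call must improve $B$ substantially. We refer to the last value of $N$ in a call as its *level*.

**LEMMA 4.2.** *Every call of Algorithm 3.1 or 3.2 terminates. Let $N$ be its level, and let $B^{\rm in}$ and $B^{\rm out}$ be the initial and final values of $B$.*

*(a) If $N\ge2$, then, for every $p\in[1,\infty)$,*

$$\|H-B^{\rm in}\|_{(p)}^p-\|H-B^{\rm out}\|_{(p)}^p\ge\mu^pN^{2p+1}.\tag{17}$$

*If $N=1$, the left-hand side is nonnegative.*

*(b) Algorithm 3.1 uses at most $12N$ products.*

*(c) Algorithm 3.2 draws at most $2N$ vectors and uses at most $12N\ell$ products, where $\ell$ is the largest $\ell_j$ used in the call.*

*Proof.* By Lemma 4.1, each correction reduces $\|H-B\|_{(1)}$ by at least $9\mu$. So there are finitely many corrections, and $N$ is doubled finitely many times. For a fixed $N$, Step 2 is executed at most $2N$ times in Algorithm 3.1 and at most $N$ times in Algorithm 3.2. Hence the call terminates.

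(a) No correction increases $\|H-B\|_{(p)}$. If the level is $N\ge2$, then $N/2$ corrections were made with $\kappa/2=\frac94\mu N^2$. Their total effect is at least $\frac N2(\frac94\mu N^2)^p\ge\mu^pN^{2p+1}$.

(b) Each pass from Step 2 needs the products with $s_t+v_t$, with $\delta$, and possibly with $E\delta$. The vectors $Hs_t$, $Hw_t$, and $H\bar s$ are linear combinations of products already computed. The total is at most $6(1+2+4+\dots+N)\le12N$.

(c) Step 2 is executed at most $2N-1$ times. Together with Step 3, it costs at most $\ell+2$ products each time. Steps 4–6 use at most one more random vector and $5N\ell+1$ products. The total is at most $12N\ell$. ∎

We now verify that the outputs have the required properties.

**LEMMA 4.3.** *A vector reported by Algorithm 3.1 as a descent step satisfies (3). A vector reported as a near-stationary step satisfies (4).*

*Proof.* If $u\ne0$ and $u^THu\le-\mu\|u\|^2$, then $\sigma(u,\|u\|)$ satisfies (3). This covers Step 5.1 and the first exit of Step 6. It also covers Step 4, where $B\delta=-\kappa\delta$ and (12) fails, so that $\delta^TH\delta\le-\frac\kappa2\|\delta\|^2$.

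For the other two exits, consider one execution of (15) with the last value of $N$. Let $E$ be the error matrix at that moment, and let $G=g+Hs_{t+1}$. By (14) and the failure of (12),

$$G+\kappa\delta=E\delta,\qquad\|E\delta\|\le\tfrac\kappa2\|\delta\|.\tag{18}$$

Thus $v_{t+1}-v_t=\delta-E\delta/\kappa$, which has norm at least $\|\delta\|/2\ge\|E\delta\|/\kappa$. Since $w_{t+1}=v_t+\delta=v_{t+1}+E\delta/\kappa$, it follows that

$$\|w_{t+1}\|\le\|v_{t+1}\|+\|v_{t+1}-v_t\|\le3\max\{\|v_t\|,\|v_{t+1}\|\}.\tag{19}$$

Define the energy $\mathcal E_t=q(s_t)+\frac\kappa2\|v_t\|^2$, so that $\mathcal E_0=0$. Expanding and using (18),

$$\begin{aligned}\mathcal E_{t+1}-\mathcal E_t&=G^Tw_{t+1}-\tfrac12w_{t+1}^THw_{t+1}-G^Tv_t+\frac{\|G\|^2}{2\kappa}\\&=\frac{\|G+\kappa\delta\|^2-\kappa^2\|\delta\|^2}{2\kappa}-\tfrac12w_{t+1}^THw_{t+1}\ \le\ -\tfrac12w_{t+1}^THw_{t+1}.\end{aligned}$$

Consequently, whenever Step 5.2 is reached,

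$$q(s_t)+\tfrac\kappa2\|v_t\|^2\le\tfrac\mu2\sum_{j=1}^t\|w_j\|^2.\tag{20}$$

Suppose that the algorithm returns at Step 5.2, and let $R=3N\|v_t\|>r$. All earlier velocities have norm at most $r/(3N)$. By (19), $\|w_j\|\le R/N$ for $j\le t$, and so $\|s_t\|\le R$. Since $\frac\kappa2\|v_t\|^2=\mu R^2$, (20) gives

$$q(s_t)\le-\mu R^2+\frac{\mu R^2}{2N}\le-\tfrac12\mu R^2.$$

Put $\eta=r/R<1$. The output $s$ has norm at most $r$, and

$$q(s)=-\eta|g^Ts_t|+\tfrac{\eta^2}2s_t^THs_t\le\eta^2q(s_t)\le-\tfrac12\mu r^2.$$

Finally, suppose that $\bar s$ is returned as a near-stationary step. All velocities have norm at most $r/(3N)$, so (19) gives $\|s_t\|\le r$ for every $t$. Hence $\|\bar s\|\le r$. Summing the second equation in (15) yields

$$\|g+H\bar s\|=\frac\kappa N\|v_N\|\le6\mu r.$$

The last condition in (4) was checked at Step 6. ∎

**LEMMA 4.4.** *With probability at least $1-\beta$, no call of Algorithm 3.2 made by Algorithm 3.3 gives up when $\lambda_1(H)\le-2\mu$.*

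*Proof.* To each drawn vector $b_j$ we associate a unit vector $\xi_j$. At Step 2, it is an eigenvector of $H-B$ for an eigenvalue of largest modulus. At Step 5, it is an eigenvector of $A$ for $\lambda_1(A)$. In both cases $\xi_j$ is determined before $b_j$ is drawn.

For a fixed unit vector $\xi$ and a uniform unit vector $b$, the probability that $|\xi^Tb|<\theta$ is at most $\theta\sqrt n$. Indeed, for $n\ge3$ the density of $\xi^Tb$ is bounded by $\sqrt{n/(2\pi)}$, and the cases $n\le2$ are immediate. By (16) and a union bound, with probability at least $1-\beta$ we have $|\xi_j^Tb_j|\ge\theta_j$ for every drawn vector. We work on this event.

We first show that $\|E\|\le\kappa$ when Step 4 is reached. We may assume that $E\ne0$. Let $b_j$ be the last vector drawn at Step 2 and let $\ell=\ell_j$. The ratios $\|E^{i+1}b_j\|/\|E^ib_j\|$ are well defined, and they are nondecreasing in $i$ by the Cauchy–Schwarz inequality. Therefore,

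$$\left(\frac{\|E\delta\|}{\|\delta\|}\right)^{\ell+1}\ge\|E^{\ell+1}b_j\|\ge\theta_j\|E\|^{\ell+1}\ge\left(\frac{\|E\|}2\right)^{\ell+1}.$$

Since (12) failed, $\|E\|\le\kappa$. In particular, a vector chosen at Step 4 satisfies $u^THu\le-\kappa\|u\|^2$ and is accepted at Step 6.

Suppose now that Step 5 is executed and that $\lambda_1(H)\le-2\mu$. Since $H+\mu I\preceq B+4\kappa I$, we have $A\preceq I$. A unit eigenvector $a$ of $H$ for $\lambda_1(H)$ satisfies

$$a^T(H+\mu I)a\le-\mu,\qquad0<a^T(B+4\kappa I)a\le5\kappa.$$

Thus $\lambda_1(A)\le-\gamma$, where $\gamma=\mu/(5\kappa)=1/(90N^2)$.

The index $j$ of the vector drawn at Step 5 is at least $N$, because the call has already made at least $N-1$ corrections. Since $2\sqrt\gamma\ge1/(5N)$, we obtain

$$\psi_m(1+2\gamma)\ge\tfrac12(1+2\sqrt\gamma)^m\ge2^{\ell_j-1}\ge10N/\theta_j.$$

Let $w=\psi_m(I-2A)b_j$. Recall that $|\psi_m|\le1$ on $[-1,1]$ and that $\psi_m$ increases on $[1,\infty)$. Expanding $b_j$ in eigenvectors of $A$ gives

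$$u^T(H+\mu I)u=w^TAw\le1-\gamma\,\theta_j^2\,\psi_m(1+2\gamma)^2\le1-\tfrac{100}{90}<0.$$

Hence $u$ is accepted at Step 6. ∎

## 5. Complexity results.

By Lemma 4.2, the number of products is governed by the sum of the levels. The following lemma bounds this sum in terms of the total variation of the matrices.

**LEMMA 5.1.** *Consider $K$ consecutive calls of Algorithms 3.1 and 3.2, starting from $B_0$, with arbitrary symmetric matrices $H_1,\dots,H_K$. Let $\hat\mu_i$ be the value of $\mu$ in the $i$th call and let $N_i$ be its level. For $p\in[1,\infty)$, define*

$$V_p=\|H_1-B_0\|_{(p)}+\sum_{i=2}^K\|H_i-H_{i-1}\|_{(p)},\qquad S=\sum_{i=1}^K\hat\mu_i^{-1/2}.$$

*Then*

$$\sum_{i=1}^KN_i\le K+(V_pS^2)^{p/(2p+1)}.\tag{21}$$

*Proof.* Let $B_i$ be the value of $B$ after the $i$th call, and let

$$\omega_i=\|H_i-B_{i-1}\|_{(p)}^p-\|H_i-B_i\|_{(p)}^p\ge0.$$

Define

$$\Phi_i=\Big(\sum_{j\le i}\omega_j+\|H_i-B_i\|_{(p)}^p\Big)^{1/p}=\Big(\sum_{j<i}\omega_j+\|H_i-B_{i-1}\|_{(p)}^p\Big)^{1/p}.$$

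We have $\Phi_1=\|H_1-B_0\|_{(p)}$. The triangle inequalities for $\|\cdot\|_{(p)}$ and for the $\ell_p$ norm of $\mathbb R^2$ give $\Phi_i\le\Phi_{i-1}+\|H_i-H_{i-1}\|_{(p)}$. Hence $\sum_i\omega_i\le\Phi_K^p\le V_p^p$.

The calls of level one contribute at most $K$ to (21). For the others, (17) gives

$$N_i\le\omega_i^{1/(2p+1)}\big(\hat\mu_i^{-1/2}\big)^{2p/(2p+1)}.$$

Hölder's inequality now yields (21). ∎

Next we organize the linear algebra. By a *factorization* of a symmetric matrix $W$ we mean a nonsingular $X$ such that $X^TWX=D$ is diagonal with entries in $\{-1,0,1\}$. Symmetric elimination computes one in $O(n^3)$ operations.

Such a factorization provides all that Algorithms 3.1 and 3.2 need. If $D$ is nonsingular, then $W^{-1}=XDX^T$. If $D_{ii}=0$, the $i$th column of $X$ is a null vector of $W$. If $D_{ii}\le0$, that column is a direction of nonpositive curvature. If $W$ is positive definite, then $X^TWX=I$. Updating indefinite factorizations is a classical subject [28]; the following simple version is enough here.

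**LEMMA 5.2.** *A factorization of $B+cI$ can be transformed into one of $B^+ +cI$, with $B^+$ given by (13), in $O(n^2)$ operations.*

*Proof.* Let the columns of $U$ be an orthonormal basis of the range of $P$, and let $Y=EU-\frac12U(U^TEU)$. Then

$$B^+-B=UY^T+YU^T=\tfrac12(U+Y)(U+Y)^T-\tfrac12(U-Y)(U-Y)^T.$$

So it suffices to treat at most four changes of the form $\pm aa^T$.

Such a change replaces $D$ by $D\pm ww^T$, with $w=X^Ta$. Split the indices into three groups according to the value of $D_{ii}$. One Householder reflection within each group leaves $D$ unchanged and reduces $w$ to at most three nonzero entries. Applying these reflections to $X$ costs $O(n^2)$. It remains to factorize a block of order at most three, which changes at most three columns of $X$. ∎

To state the main result, for $p\in[1,\infty]$ let $\Gamma_p$ be a constant such that

$$\|H(x)-H(y)\|_{(p)}\le\Gamma_p\|x-y\|\ \text{ for all }x,y,\qquad L\le\Gamma_p\le n^{1/p}L.\tag{22}$$

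Under Assumption A1, the choice $\Gamma_p=n^{1/p}L$ is always admissible. With $T$ and $\bar\mu$ as in (8), define

$$e_p=\frac{\|H(x^0)-B_0\|_{(p)}}{\bar\mu},\qquad Q_p=\left(\frac{\Gamma_p}LT^3+e_pT^2\right)^{p/(2p+1)},\tag{23}$$

where the exponent is $1/2$ for $p=\infty$. Observe that $Q_p\ge T$. The algorithm depends neither on $p$ nor on these constants.

**THEOREM 5.1.** *Under Assumption A1, Algorithm 3.3 has the following properties, simultaneously for all $p\in[1,\infty]$.*

*(a) It stops within the number of iterations given in (9). Apart from $f(x^0)$, it evaluates $f$ at most once and $g$ at most twice per iteration. It accesses $H$ only through products.*

*(b) With probability at least $1-\beta$, the returned point $x$ satisfies (1) or $f(x)\le f_{\min}$. If $\varepsilon_{\rm H}=\infty$, this always holds.*

*(c) The number of products is at most $CQ_p$ if $\varepsilon_{\rm H}=\infty$, and at most $CQ_p\log(2nQ_p/\beta)$ otherwise.*

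*(d) It can be implemented with at most $C\log(2Q_p)$ factorizations computed from scratch, plus $O(n^2\log(2Q_p))$ arithmetic operations per product.*

*The bounds in (a), (c), and (d) hold for every realization of the random vectors.*

*Proof.* By Lemmas 4.2 and 4.3, Algorithm 3.3 is an instance of Algorithm 2.1. So (a) follows from Theorem 2.1. A point returned at Step 2 or 3 of Algorithm 2.1 has passed the gradient test. Since $2\mu_k\le\varepsilon_{\rm H}$, Lemma 4.4 gives (b).

For (c), let $\Sigma$ be the sum of the levels of all calls, and first take $p<\infty$. Iteration $k$ makes one call at $x^k$ and at most one at $y^k$. We have $\|y^k-x^k\|\le r_k$ and, when $x^{k+1}$ is defined, $\|x^{k+1}-y^k\|\le5r_k$. By Theorem 2.1 and (22), the quantities in Lemma 5.1 satisfy

$$K\le CT,\qquad S\le CT\bar\mu^{-1/2},\qquad V_p\le\bar\mu e_p+6\Gamma_p\sum_kr_k\le C\bar\mu\left(e_p+\frac{\Gamma_p}LT\right).$$

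Thus (21) gives

$$\Sigma\le CQ_p,\tag{24}$$

with $C$ independent of $p$. Taking $\Gamma_p=n^{1/p}L$ and letting $p\to\infty$ extends (24) to $p=\infty$.

If $\varepsilon_{\rm H}=\infty$, Lemma 4.2(b) bounds the number of products by $12\Sigma$. In general, at most $2\Sigma$ random vectors are drawn. By (16) and (24), every $\ell_j$ that is used is at most $C\log(2nQ_p/\beta)$. Lemma 4.2(b)–(c) completes the proof of (c).

For (d), note that the only matrices to be factorized are $B+cI$ with $c\in\{\kappa,2\kappa,4\kappa\}$. Each such $c$ is a power of two times either $18\sqrt{M_0\varepsilon_g}$ or $9\varepsilon_{\rm H}$. By (11) and $N\le\Sigma$,

$$18(M_0/L)^{1/2}\bar\mu\le c\le144\,\bar\mu\,\Sigma^2.$$

Since $L/M_0\le T\le Q_p$, (24) shows that at most $C\log(2Q_p)$ values of $c$ occur. We factorize $B+cI$ the first time $c$ occurs and, after every correction, update all stored factorizations by Lemma 5.2. Each correction uses a product, and the remaining work is $O(n^2)$ per product. ∎

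The case $p=1$ gives the result announced in the introduction.

**COROLLARY 5.1.** *Suppose that Assumption A1 holds, and let $d=\Gamma_1/L\in[1,n]$. If $\varepsilon_{\rm H}=\infty$, Algorithm 3.3 uses at most*

$$C\left(d^{1/3}T+e_1^{1/3}T^{2/3}\right)\tag{25}$$

*products. If $\varepsilon_{\rm H}<\infty$, the same bound holds with the extra factor $\log(2nQ_1/\beta)$.*

*Proof.* Apply Theorem 5.1(c) with $p=1$ and use the subadditivity of the cube root. ∎

The first term in (25) is $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ and the second is $O(\varepsilon_g^{-7/6}+\varepsilon_{\rm H}^{-7/3})$. The hidden constants depend only on $\Delta$, $L$, $\Gamma_1$, $M_0$, and $\|H(x^0)-B_0\|_{(1)}$. Thus the choice $B_0=0$ affects only a lower-order term, and that term vanishes if $B_0=H(x^0)$.

## 6. Gradient differences and sharpness.

In this section we consider first-order points and assume that $L$ is known. We show first that no second derivatives are needed in this case.

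**THEOREM 6.1.** *Suppose that Assumption A1 holds with $M_0=L$, and let $\varepsilon_{\rm H}=\infty$. There is a deterministic version of Algorithm 3.3 that evaluates only $f$ and $g$ and returns $x$ with $\|g(x)\|\le\varepsilon_g$ or $f(x)\le f_{\min}$. For every $p\in[1,\infty]$, it uses at most $CQ_p$ evaluations. In particular, if $B_0=H(x^0)$, it uses at most*

$$C\min\left\{d^{1/3}T,\ T^{3/2}\right\}\tag{26}$$

*evaluations. If $H(x^0)$ is not available, (26) holds with $n$ additional gradients.*

*Proof.* Let $r=\bar\mu/(8L)$ and $\tau=r/n$. During a call of Algorithm 3.1 at a point $x$, maintain an orthonormal basis $u_1,u_2,\dots$ of the span of the vectors whose products have been requested. When a new basis vector $u_j$ appears, compute

$$\hat h_j=\frac{g(x+\tau u_j)-g(x)}\tau,\qquad h_j=\hat h_j+\sum_{i<j}\big(u_j^T\hat h_i-u_i^T\hat h_j\big)u_i.$$

Answer a request for the product with $\sum_ic_iu_i$ by $\sum_ic_ih_i$. Each request costs at most one gradient.

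These answers are exact products with a single symmetric matrix. To see this, complete the basis generated by the call, and set $\hat h_j=H(x)u_j$ for the added vectors. Define the symmetric matrix $\tilde H$ by $u_i^T\tilde Hu_j=u_i^T\hat h_j$ for $i\ge j$. Then $\tilde Hu_j=h_j$ for every generated $u_j$. Since Algorithm 3.1 is deterministic, the call coincides with an exact call on $\tilde H$. Lemmas 4.2, 4.3, and 5.1 therefore apply with $\tilde H$ in place of $H(x)$.

By (7), $\|\hat h_j-H(x)u_j\|\le L\tau/2$. Hence $\|\tilde H-H(x)\|_{(2)}^2\le nL^2\tau^2/2$ and

$$\|\tilde H-H(x)\|_{(p)}\le\|\tilde H-H(x)\|_{(1)}\le nL\tau=Lr.\tag{27}$$

We now repeat the proof of Lemma 2.1 with $M_k=L$, taking (27) into account. A descent step for $\tilde H$ gives

$$f(z^k)-f(x^k)\le\left(-4+\tfrac12+\tfrac16\right)Lr^3,$$

and a near-stationary step gives

$$\|g(y^k)\|\le\left(48+1+\tfrac12\right)Lr^2\le\varepsilon_g.$$

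So Step 5 of Algorithm 2.1 is never reached. It follows that $\mu_k=\bar\mu$ and $r_k=r$ throughout, and that there are $K\le1+\Delta/(Lr^3)\le CT$ calls.

By (22) and (27), the matrices of consecutive calls differ by at most $3\Gamma_pr$ in the $(p)$-norm, and the first differs from $B_0$ by at most $\bar\mu e_p+Lr$. The estimates leading to (24) remain valid, so the number of evaluations is at most $CQ_p$.

If $B_0=H(x^0)$, then $e_p=0$, and the choices $p=1$ and $p=\infty$ give (26). Alternatively, the construction above, applied to the $n$ coordinate vectors at $x^0$, produces a matrix $B_0$ with $e_p\le1/8$. This also gives (26). ∎

The next corollary describes a common class of problems on which all constants are independent of the dimension.

**COROLLARY 6.1.** *Let*

$$f(x)=\tfrac12x^TWx+c^Tx+\frac1m\sum_{i=1}^m\phi_i(a_i^Tx)$$

*be bounded below, where $W$ is a known symmetric matrix and $\|a_i\|\le1$. Suppose that each $\phi_i''$ is Lipschitz continuous with a known constant $L$ and that $|\phi_i''(a_i^Tx^0)|\le h$. Put $T=1+(f(x^0)-\inf f)L^{1/2}\varepsilon_g^{-3/2}$. Then a point with $\|g(x)\|\le\varepsilon_g$ can be computed deterministically with at most*

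$$C\left(T+T^{2/3}h^{1/3}(L\varepsilon_g)^{-1/6}\right)$$

*evaluations of $f$ and $g$, whatever the values of $n$, $m$, and $\|W\|$.*

*Proof.* Since $\|a_ia_i^T\|_{(1)}\le1$, we have

$$\|H(x)-H(y)\|_{(1)}\le\frac1m\sum_{i=1}^m|\phi_i''(a_i^Tx)-\phi_i''(a_i^Ty)|\le L\|x-y\|$$

and $\|H(x^0)-W\|_{(1)}\le h$. Apply Theorem 6.1 with $p=1$, $\Gamma_1=L$, $B_0=W$, and $f_{\min}=-\infty$. ∎

We finish with the question of sharpness. After scaling $x$ and $f$, we may take $L=\varepsilon_g=1$ and $x^0=0$. Let $\mathcal F_n(\Delta)$ be the class of $C^2$ functions on $\mathbb R^n$ with $1$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. A *one-Hessian method* is an algorithm, possibly randomized, that may evaluate $(f,g,H)$ once and otherwise evaluates only $(f,g)$. It must return a point with $\|g(x)\|\le1$ with probability at least $2/3$. Its *cost* is its worst-case number of evaluations of $(f,g)$.

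We use the following case of a theorem from the preprint of Wu et al. [29, Theorem 3.1]. None of the preceding results depends on it.

> There are absolute constants $c_0,C_0,\Delta_0>0$ such that, if $\Delta\ge\Delta_0$ and $n\ge C_0\log(2+\Delta)$, every one-Hessian method for $\mathcal F_n(\Delta)$ has cost at least $c_0\min\{n^{1/3}\Delta,\Delta^{3/2}\}$.

**THEOREM 6.2.** *(a) Let $\Delta\ge\max\{1,\Delta_0\}$ and let $d\ge C_0\log(2+\Delta)$ be an integer. Consider the functions in $\bigcup_n\mathcal F_n(\Delta)$ whose Hessian is $d$-Lipschitz in the trace norm. On this class, the optimal cost of a one-Hessian method is $\Theta(\min\{d^{1/3}\Delta,\Delta^{3/2}\})$.*

*(b) Let $p>3/2$. There is no one-Hessian method whose cost on the functions in $\mathcal F_n(\Delta)$ satisfying (22) is $O(1+\Delta\Gamma_p^{1/2})$, with a constant independent of $n$, $\Delta$, and $\Gamma_p$.*

*Proof.* (a) The upper bound is (26), with $T=\Delta+1$. The class contains $\mathcal F_d(\Delta)$, so the quoted theorem gives the lower bound.

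(b) Take $n=\lfloor\Delta^{3/2}\rfloor$. Every function in $\mathcal F_n(\Delta)$ satisfies (22) with $\Gamma_p=n^{1/p}$. For large $\Delta$, such a method would give $c_0n^{1/3}\Delta=O(1+n^{1/(2p)}\Delta)$. This is false as $\Delta\to\infty$, because $1/(2p)<1/3$. ∎

For $p=1$, a method with the property excluded in (b) exists by (26). In particular, the Frobenius norm, in which Powell's update is traditionally analyzed, cannot play the role of the trace norm.

## 7. Final remarks.

The complexity orders proved in [4] for quadratic regularization with cubic descent do not require a Hessian and a decomposition at every iteration. A single secant approximation, corrected only when it is seen to be inaccurate, serves for the whole run. Its maintenance is paid for by the variation of the Hessian in the trace norm, and the dimension $n$ in the best previous first-order bound is replaced by $d=\Gamma_1/L$. When $d$ is of the order of $n$, that bound is recovered and not improved.

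Some features of [4] are not retained. Our method takes the tolerances as inputs, its second-order guarantee is probabilistic, and we have not proved local quadratic convergence. It stores logarithmically many dense matrices. The analysis is in exact arithmetic, and we make no claim about numerical stability or practical performance.

Two questions remain open. For $p>1$ and $B_0=H(x^0)$, Theorem 5.1 gives the dimension-free first-order exponent $9p/(4p+2)$, which equals $9/5$ for the Frobenius norm. We do not know whether this exponent is optimal for $1<p<\infty$. We also have no matching lower bound for the number of products associated with the term $\varepsilon_{\rm H}^{-3}$.

## REFERENCES

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786, 2025.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, *Second-order information in non-convex stochastic optimization: Power and limitations*, Conference on Learning Theory, 2020.

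[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] E. G. Birgin and J. M. Martínez, *The use of quadratic regularization with a cubic descent condition for unconstrained optimization*, SIAM Journal on Optimization, 27 (2017), pp. 1049–1074.

[5] E. G. Birgin and J. M. Martínez, *A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization*, Computational Optimization and Applications, 73 (2019), pp. 707–753.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *"Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions*, International Conference on Machine Learning, 2017.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[8] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part II*, Mathematical Programming, 130 (2011), pp. 295–319.

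[9] L. Chen, C. Liu, L. Luo, and J. Zhang, *Faster Newton methods for convex and nonconvex optimization in gradient complexity*, preprint, 2026.

[10] F. E. Curtis, D. P. Robinson, and M. Samadi, *A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, Mathematical Programming, 162 (2017), pp. 1–32.

[11] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, International Conference on Machine Learning, 2023.

[12] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, arXiv:2603.15494, 2026.

[13] S. Fang, N. Marumo, and A. Takeda, *Parameter-free cubic-regularized Newton method: Sharp complexity and generalized smoothness*, arXiv:2607.10741, 2026.

[14] S. Gratton, S. Jerad, and Ph. L. Toint, *Yet another fast variant of Newton's method for nonconvex optimization*, arXiv:2302.10065, 2023.

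[15] R. Jiang and A. Mokhtari, *Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization*, Advances in Neural Information Processing Systems, 2023.

[16] R. Jiang, A. Mokhtari, and F. Patitucci, *Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods*, ACM Symposium on Theory of Computing, 2025.

[17] C. Jin, P. Netrapalli, and M. I. Jordan, *Accelerated gradient descent escapes saddle points faster than gradient descent*, Conference on Learning Theory, 2018.

[18] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM Journal on Matrix Analysis and Applications, 13 (1992), pp. 1094–1122. (The random-start estimates in Lemma 4.4 are of the type developed there.)

[19] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, Journal of Machine Learning Research, 24 (2023).

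[20] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv:2312.03218, 2023.

[21] J. M. Martínez, *A theory of secant preconditioners*, Mathematics of Computation, 60 (1993), pp. 681–698.

[22] N. Marumo and A. Takeda, *Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians*, Mathematical Programming, 2025.

[23] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization, 23 (2013), pp. 1092–1125.

[24] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, 108 (2006), pp. 177–205.

[25] M. J. D. Powell, *A new algorithm for unconstrained optimization*, in Nonlinear Programming, Academic Press, New York, 1970, pp. 31–65.

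[26] A. Rodomanov and Y. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM Journal on Optimization, 31 (2021), pp. 785–811.

[27] R. B. Schnabel, *Quasi-Newton methods using multiple secant equations*, technical report, University of Colorado, Boulder, 1983.

[28] D. C. Sorensen, *Updating the Symmetric Indefinite Factorization with Applications in a Modified Newton's Method*, Ph.D. thesis, University of California, San Diego, 1977.

[29] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension*, arXiv:2610.22208, 2026.

[30] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438, 2026.

[31] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding, and J. Zhu, *A regularized Newton method for nonconvex optimization with global and local complexity guarantees*, arXiv:2502.04799, 2025.
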